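# A Cube-Root Law for Tracking by Steepest Descent Adaptive PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how closely the steepest descent algorithm of Chatterjee, Kang, and Roychowdhury for adaptive principal component analysis (PCA) can follow a moving principal eigenvector. The input is the noise-free sequence $A_k=I+\varepsilon v_kv_k^T$, where the gap $\varepsilon$ is small and $v_k$ turns by an angle $\omega$ per step. Let $\Delta_*$ be the positive root of $\omega=\varepsilon\Delta/2+32\Delta^3/\varepsilon$. For uniform rotation in the plane with $\omega\ll\sqrt\varepsilon$, we prove that from almost every start the limit superior of the angular lag is at least $(1-o(1))\Delta_*$. The bound is sharp. If $\omega\ll\varepsilon$, the lag settles at $(1+o(1))\Delta_*$ from almost every start in the unit disc that is not nearly orthogonal to $v_0$. If $\omega\ll\sqrt\varepsilon$, the same law holds on an open set of starts, in any dimension, and along any path whose speed and heading change slowly enough. The linear term of the law is the limit of gradient descent with gains in its stable range. The cubic term is due to the line search. It reduces the lag to $(\varepsilon\omega/32)^{1/3}$ once $\omega\gg\varepsilon^2$, and it permits tracking at speeds of order $\sqrt\varepsilon$, whereas gradient descent fails beyond order $\varepsilon$.**

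***Index Terms*—Adaptive principal component analysis, exact line search, lower bounds, subspace tracking.**

## I. Introduction

Adaptive PCA algorithms are often required to follow an eigenvector that moves, as in the estimation of a changing direction of arrival. Gradient rules such as Xu's [2] need a gain for this purpose. Chatterjee, Kang, and Roychowdhury [1] removed the gain by performing one exact line search for each new data matrix. In their experiments, the resulting steepest descent (SD) algorithm tracked much better than gradient descent (GD). Their convergence analysis, however, covers only GD with a stationary mean. It leaves open how much the line search can improve tracking.

We answer this question for one weak source in white noise. If the eigenvalue gap is $\varepsilon$ and the source turns by $\omega$ per step, then, under the conditions of Section IV, the lag of SD is asymptotic to the positive root $\Delta_*=\Delta_*(\omega)$ of

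$$\omega=\frac{\varepsilon\Delta_*}{2}+\frac{32\Delta_*^3}{\varepsilon}.\tag{1}$$

Thus the lag is not proportional to the speed. A faster source makes the algorithm more efficient.

### A. Earlier Results on Line Search and Tracking

On a fixed quadratic, Akaike [3] showed that SD settles into a zigzag between two directions. Its worst-case rate is that of the best constant gain. The zigzag can be broken on purpose, by relaxing the line search [4] or by inserting short steps [5]. For a Hessian with two eigenvalue clusters, Oymak [6] obtains fast convergence from a prescribed cycle of long and short steps, chosen with knowledge of the spectrum. Gao, Li, and Lu [7] study the triangular iteration of [1] for a fixed matrix.

For moving minimizers, the closest bounds we know are those of Madden, Becker, and Dall'Anese [8]. They consider strongly convex functions with condition number $\kappa$ and drift $\omega$. The best constant gain has the tight worst-case tracking error $(\kappa+1)\omega/2$. Over all first-order methods, in infinite dimension, the optimal worst-case order is $\sqrt\kappa\,\omega$. Both bounds are linear in $\omega$, and neither determines the behavior of exact line search. Cube roots do occur in stochastic tracking [9], [10], where they balance drift against sampling noise. There is no sampling noise in (1).

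Our proofs start from Akaike's zigzag and separate a fast variable from a slow one. A separation of this kind is used for GD with a fixed gain and a fixed objective in [11]. What is new here is that the drift of the source and the curvature of the unit sphere push the zigzag in opposite directions. Their balance selects a cycle of long and short steps, without any knowledge of $\varepsilon$ or $\omega$.

### B. Outline of the Study

Section II derives the equations of one SD step, and Section III those of two consecutive steps. Section IV states the lower bound and the two theorems that show it is attained. Section V compares SD with GD. The longer proofs are collected in the Appendix.

## II. Derivation of the Step Equations

The first weight vector in [1] evolves independently of the others. With

$$J(w;A)=-2w^TAw+w^TAw\,w^Tw,\qquad g=\tfrac12\nabla_wJ,\tag{2}$$

its update is

$$w_{k+1}=w_k-\alpha_kg_k,\qquad \alpha_k\in\arg\min_{\alpha\ge0}J(w_k-\alpha g_k;A_k),\tag{3}$$

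where $g_k=g(w_k;A_k)$. Ties may be broken arbitrarily. We take $w_0\ne0$. The origin is a strict local maximum of $J$, so it is never reached.

*Assumption A1:* $A_k=I+\varepsilon v_kv_k^T$, where $\varepsilon>0$, $v_k\in\mathbb R^n$ is a unit vector, and $n\ge2$.

*Assumption A2:* $n=2$ and $v_k=(\cos k\omega,\sin k\omega)^T$, with $\omega>0$.

We omit the index $k$ when possible. A superscript $+$ denotes a value at $w_{k+1}$ computed with the old matrix $A_k$. The constants $c,C>0$, and those in $O(\cdot)$, are absolute. We put $\kappa=4/\varepsilon$.

### A. Coordinates

Let $s=\|w\|^2$ and $\hat w=w/\sqrt s$. After a change of sign of $v$ if needed,

$$v=\cos\Delta\,\hat w+\sin\Delta\,\tau,\qquad 0\le\Delta\le\pi/2,$$

where $\tau$ is a unit vector orthogonal to $w$. We call $\Delta$ the *lag*; $\cos\Delta$ is the direction cosine used in [1]. Under A2 we give the lag a sign, positive when the source is ahead, and apply the one-step formulas to $|\Delta|$.

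With $\rho=1+\varepsilon\cos^2\Delta$, we have $J=\rho s(s-2)$. Define the normalized error $E\ge0$ by $\varepsilon E^2=J-\min J$, and let $R=\rho(s-1)^2/\varepsilon$. Then

$$E^2=\sin^2\Delta+R=s(2-s)\sin^2\Delta+(1+\varepsilon)(s-1)^2/\varepsilon,\tag{4}$$

$$-g=\sqrt s\,\big[\,2(1-s)\rho\,\hat w+(2-s)\varepsilon\sin\Delta\cos\Delta\,\tau\,\big].\tag{5}$$

By (4), if $s\le2$, moving $v$ through an angle $\omega$ changes $E$ by at most $\omega$.

For $s<2$, the search direction is $\sin\psi\,\hat w+\cos\psi\,\tau$, with slope

$$t=\tan\psi=\frac{\zeta}{m(\Delta)},\qquad \zeta=\frac{2(1-s)}{\varepsilon(2-s)},\qquad m(\Delta)=\frac{\sin\Delta\cos\Delta}{\rho}.\tag{6}$$

We put $y=\log|t|$. If $\Delta=0$, the step ends at $\pm v$, and we set $|t|=\infty$. A step of length $\ell\sqrt s$ turns $w$ toward $v$ by an angle $\theta$, where

$$s^+=s(1+2\ell\sin\psi+\ell^2),\qquad \tan\theta=\frac{\ell\cos\psi}{1+\ell\sin\psi}.\tag{7}$$

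The remaining lag is $e=\Delta-\theta$.

### B. One Line Search

*Lemma 1:* Let A1 hold with $\varepsilon\le1/2$. If $s\le1$, or if $s\le1.1$ and $|t|\ge1$, then $E^+\le\sin\Delta$.

*Lemma 2:* Let A1 hold, let $\mu$ be sufficiently small, and put $p=\max(\sqrt\varepsilon,|\sin\psi|)$. Suppose that $s<2$, $\varepsilon\le\mu$, $|\zeta|\le\mu$, and $0<\Delta\le\mu p$. Then

$$\theta=(1+O(\mu))\,\ell\cos\psi=(1+O(\mu))\frac{\Delta}{1+\kappa\sin^2\psi},\tag{8}$$

$$\zeta^+=\zeta-\kappa_1\ell(\sin\psi+\ell/2),\qquad \kappa_1=\frac{\kappa s}{(2-s)(2-s^+)}=(1+O(\mu))\kappa,\tag{9}$$

$$\zeta^+\sin(\psi+\theta)+m(e)\cos(\psi+\theta)=0.\tag{10}$$

*Proof of Lemmas 1 and 2:* See Appendix A.

## III. The Two-Step Dynamics

Let $\nu_k=\Delta_{k+1}-e_k$ be the lag added by the motion of the source. Under A2, $\nu_k=\omega$ at small lags. Since $\zeta$ does not depend on the matrix, (10) gives, for $\psi_k+\theta_k\neq0$,

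$$t_{k+1}=-\cot(\psi_k+\theta_k)\,\frac{m(e_k)}{m(e_k+\nu_k)}.\tag{11}$$

Without $\theta_k$ and $\nu_k$, this is the planar zigzag $t_{k+1}=-1/t_k$. For a reference speed $\omega$, define

$$h=\frac{\omega}{|\Delta|},\qquad V=\frac{\varepsilon|\Delta|\cosh^2y}{2\omega},\qquad\text{so that}\quad \varepsilon\cosh^2y=2Vh.\tag{12}$$

We set $V=\infty$ if $t=0$ or $\Delta=0$. A state is *regular* if $\Delta>0$ and each of $h$, $\varepsilon\cosh^2y$, and $\Delta\cosh y$ is at most a small number $\mu$.

*Lemma 3:* Let A1 hold, let state $k$ be regular, and let $|\nu_k|\le2\omega$. Then $t_{k+1}$ and $t_k$ have opposite signs, $y_{k+1}=-y+O(\mu)$, each of $\Delta_{k+1},E_k,E_{k+1}$ equals $(1+O(\mu))\Delta$, and

$$\theta_k=(1+O(\mu))\,\omega V(1-\tanh y).\tag{13}$$

Suppose in addition that

$$t_k<0,\qquad|\nu_k-\omega|\le\mu\omega,\qquad|\nu_{k+1}-\nu_k|\le\mu h\omega.\tag{14}$$

Then $\log(\Delta_{k+2}/\Delta)$ and $\log(V_{k+2}/V)$ are both of the form

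$$2h\,[\,1-V+O(\mu)(1+V)\,],\tag{15}$$

and

$$y_{k+2}-y=h^2\big[1-V(1+\tanh y)+O(\mu)(1+V)\big]-(4+O(\mu))\,\omega V\cosh y.\tag{16}$$

In particular, $y_{k+2}-y=O(\mu h(1+V))$.

*Proof:* See Appendix B.

The lemma explains (1). The fast variable $V$ relaxes to one. The first term of (16), which comes from the drift, then pushes $y$ toward zero, the slowest zigzag. The second term, which comes from curvature, pushes $y$ toward $-\infty$, where long and short steps alternate. The terms cancel at

$$\sinh y_*=-8\Delta_*/\varepsilon.\tag{17}$$

Substituting this value into $V=1$ gives (1).

## IV. Tracking Analysis

Fix an accuracy $\xi\in(0,1)$. The results below hold for every sufficiently small $\delta>0$, with a threshold that depends only on $\xi$. "Almost every" refers to Lebesgue measure.

### A. Lower Bound

*Theorem 1:* Let A1 and A2 hold, with $\varepsilon\le\delta$ and $\omega\le\delta\sqrt\varepsilon$. Then, for almost every $w_0\in\mathbb R^2$, algorithm (3) satisfies

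$$\limsup_{k\to\infty}|\Delta_k|\ge(1-\xi)\Delta_*.$$

*Proof:* See Appendix F.

The null set cannot be omitted. Appendix E exhibits an unstable orbit whose lag is close to $\omega$, which is much smaller than $\Delta_*$.

### B. Attainment of the Bound

*Theorem 2:* Let A1 and A2 hold, with $\varepsilon\le\delta$ and $\omega\le\delta\varepsilon$. Then, for almost every $w_0$ with $\|w_0\|\le1$ and $|\Delta_0|\le\pi/2-\xi$, and for all sufficiently large $k$,

$$|\Delta_k/\Delta_*-1|\le\xi,\qquad|E_k/\Delta_*-1|\le\xi.\tag{18}$$

*Proof:* See Appendix F.

For a general path, join consecutive $v_k$ by great-circle arcs. Let $\omega_k$ be the length of the arc from $v_k$ to $v_{k+1}$, and let $\gamma_k$ be the angle through which the path turns at $v_k$. Put $h_*(\omega)=\omega/\Delta_*(\omega)$.

*Assumption A3:* For all $k$,

$$0<\omega_k\le\delta\sqrt\varepsilon,\qquad|\omega_{k+1}/\omega_k-1|\le\delta h_*(\omega_k)^2,\qquad\gamma_{k+1}\le\delta h_*(\omega_k).$$

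*Theorem 3:* Let A1 and A3 hold, with $\varepsilon\le\delta$ and any $n\ge2$. Then there is a nonempty open set of starts for which (18) holds at every $k\ge0$, with $\Delta_*=\Delta_*(\omega_k)$.

*Proof:* See Appendix G.

Uniform rotation satisfies A3, so Theorem 1 is sharp throughout its range. The higher speeds can also be reached from ordinary starts.

*Corollary 1:* For almost every start in Theorem 2, there is a time $k_0$ with the following property. If the source departs from uniform rotation at any time after $k_0$, subject to A3, then (18) holds with $\Delta_*(\omega_k)$ for all $k\ge k_0$.

*Proof:* See Appendix G.

## V. Comparison with Gradient Descent

GD replaces $\alpha_k$ in (3) by a prescribed gain $\eta_k$. The Hessian of $J/2$ at $v$ has eigenvalues $4(1+\varepsilon)$ and $\varepsilon$. A stable constant gain is therefore less than $1/2$.

*Proposition 1:* Let A1 and A2 hold, with $\varepsilon$ sufficiently small and $\omega\le1$. For any gains $0\le\eta_k\le1/2$ and any start, GD satisfies

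$$\limsup_{k\to\infty}E_k\ge\min\{1/2,\ 2(1-C\sqrt\varepsilon)\,\omega/\varepsilon\}.$$

*Proof:* Suppose that $E_k\le\bar E\le1/2$ for all large $k$. Then $|s-1|\le\sqrt\varepsilon$ and $|\Delta_k|\le\pi/6$. By (5), each step turns $w$ by at most $(1+C\sqrt\varepsilon)\varepsilon\bar E/2$. Since the lag stays in $[-\pi/6,\pi/6]$, the mean turn is $\omega$. ∎

The leading terms of the error $E$ compare as follows.

| Speed | GD (lower bound) | SD | Starts for SD |
|---|---|---|---|
| $\omega\ll\varepsilon^2$ | $2\omega/\varepsilon$ | $2\omega/\varepsilon$ | Theorem 2 |
| $\varepsilon^2\ll\omega\ll\varepsilon$ | $2\omega/\varepsilon$ | $(\varepsilon\omega/32)^{1/3}$ | Theorem 2 |
| $\varepsilon\ll\omega\ll\sqrt\varepsilon$ | $1/2$ | $(\varepsilon\omega/32)^{1/3}$ | Theorem 3, Corollary 1 |

For $\omega\ll\varepsilon^2$, the line search only matches the constant-gain benchmark $\kappa\omega/2$ of [8]. In the middle range it improves on GD by the unbounded factor $(16\omega/\varepsilon^2)^{2/3}$. For $\omega\gg\varepsilon^{5/4}$, its error is also of smaller order than $\sqrt\kappa\,\omega$. This is consistent with the lower bound of [8], which is a worst case over a different class of problems.

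## VI. Concluding Remarks

Equation (1) gives, with its constants, the limit of what the line search of [1] achieves for a weak rotating source. The advantage over GD vanishes at very low speed and is polynomially large at higher speed.

The results concern the first weight vector and exact matrices of the form A1. They do not cover sampling noise or a nonuniform noise spectrum. The lower bound applies to algorithm (3), not to every eigensolver. For constant speeds between $\delta\varepsilon$ and $\delta\sqrt\varepsilon$, we have not determined whether almost every start attains it.

## Appendix

### A. Proofs of Lemmas 1 and 2

For Lemma 1, it suffices to show that the search ray meets the unit sphere after a turn $\theta\le\Delta$. At that point $E\le\sin\Delta$. The cases $s=1$ and $m=0$ are immediate.

If $s<1$, the crossing satisfies $\sqrt s(1+\ell\sin\psi)\le1$. Hence, by (7),

$$\tan\theta=\frac1t\,\frac{\ell\sin\psi}{1+\ell\sin\psi}\le\frac{1-s}{t}\le\varepsilon m.$$

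If $1<s\le1.1$ and $t\le-1$, then (7) gives $s^+<1$ at $\ell=2(s-1)\le\varepsilon|\zeta|$. The crossing occurs earlier, so $\tan\theta\le2\varepsilon|\zeta|\cos\psi\le2\varepsilon m$. In both cases $\theta\le\Delta$, because $m\le\Delta$. ∎

For Lemma 2, (4) and (6) give $|s-1|\le\varepsilon\mu$ and $E\le\Delta+2\sqrt\varepsilon|\zeta|\le3\mu p$. Since $E^+\le E$, each of $w$ and $w^+$ is within $2E$ of $v$ or of $-v$.

Suppose they are near opposite points. The search line then passes within $2E$ of the origin. Thus $\cos\psi=O(\mu)$, and (6) gives $\Delta=O(\mu\cos\psi)$. The points $w,w^+$ lie on opposite sides of the point of the line nearest the origin. Hence the lines they span make an angle of at least $\pi/2-|\psi|\ge\cos\psi$. The lag of $w^+$ therefore exceeds $\Delta$, contradicting Lemma 1. We conclude that $\ell=O(E)=O(\mu p)$.

Equation (9) follows from (6) and (7). Equation (10) says that the gradient at $w^+$ is orthogonal to the search direction, whose slope there is $\tan(\psi+\theta)=(\sin\psi+\ell)/\cos\psi$. Eliminating $\zeta^+$ gives

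$$\kappa_1\ell\cos\psi\,(\sin\psi+\ell/2)(\sin\psi+\ell)+[m(\Delta)-m(e)]\cos^2\psi=m(\Delta)(1+\ell\sin\psi).\tag{A.1}$$

Both $\ell\cos\psi$ and $m(\Delta)-m(e)$ equal $(1+O(\mu))\theta$, and $m(\Delta)=(1+O(\mu))\Delta$. The terms $\kappa\ell|\sin\psi|$, $\kappa\ell^2$, and $1-\cos^2\psi$ are all $O(\mu(1+\kappa\sin^2\psi))$. This proves (8). ∎

### B. Proof of Lemma 3

Since $1/\cosh y=2|\sin\psi\cos\psi|$, a regular state satisfies the hypotheses of Lemma 2 with $2\mu$ in place of $\mu$. Moreover, $\kappa\sin^2\psi\ge1/\mu$. Thus

$$\theta=(1+O(\mu))\,\varepsilon\Delta(1+e^{-2y})/4,$$

which is (13). In particular, $\theta=O(\mu\Delta)$ and $\theta\cosh y=O(\mu^2)$, so $\psi+\theta$ has the sign of $\psi$. By (11), the slope changes sign and

$$y_{k+1}=-y_k-\operatorname{sgn}(t_k)\,b_k-a_k,$$

where

$$b_k=\int_{\psi_k}^{\psi_k+\theta_k}\frac{dx}{|\sin x\cos x|}=(2+O(\mu))\theta_k\cosh y,\qquad a_k=\int_0^{\nu_k}(\log m)'(e_k+x)\,dx=O(h).$$

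Together with $R=O(\varepsilon\Delta^2\cosh^2y)$, this proves the first part.

Applying the same estimates at step $k+1$ gives $\theta_{k+1}=(1+O(\mu))\omega V(1+\tanh y)$. Hence $\theta_k+\theta_{k+1}=(2+O(\mu))\omega V$, which proves (15) for $\Delta$.

For $t_k<0$ we have the exact identity

$$y_{k+2}-y_k=(a_k-a_{k+1})-(b_k+b_{k+1}).$$

Now $(\log m)''(x)=-x^{-2}+O(1)$ and $e_{k+1}-e_k=\nu_k-\theta_{k+1}$. With (14), these give

$$a_k-a_{k+1}=(1+O(\mu))\,\nu_k(\nu_k-\theta_{k+1})/\Delta^2+O(\mu h^2).$$

This proves (16). Since $h\le\mu$ and $\omega\cosh y\le\mu h$, the increment of $y$ is $O(\mu h(1+V))$. Therefore (15) also holds for $V$. ∎

### C. Locked States

We choose the constants in the following order. The absolute constants $K,M_0,\mu_0$ come from Lemma 5 below, whose proof is independent of this subsection. Then $\xi_2=\xi/20$, and $\xi_1$ is a sufficiently small multiple of $\xi_2$. Next $\mu$ is chosen small, then $M$ large, and finally $\delta$ small. Throughout, $\varepsilon\le\delta$ and $\omega\le\delta\sqrt\varepsilon$.

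Let $G(y)=\sinh y\cosh^2y$. From (1) and (17),

$$\varepsilon\cosh^2y_*=2h_*,\quad G(y_*)=-\frac{16\omega}{\varepsilon^2},\quad\Delta_*\le\delta^{1/3}\sqrt\varepsilon,\quad h_*=\frac\varepsilon2+\frac{32\Delta_*^2}{\varepsilon}=O(\delta^{2/3}).\tag{A.2}$$

Call a state *locked* if

$$\Delta>0,\qquad t<0,\qquad|V-1|\le\xi_1,\qquad|y-y_*|\le\xi_2.$$

We have $\Delta/\Delta_*=V\cosh^2y_*/\cosh^2y$. By (A.2), locked states are regular. By Lemma 3, a locked state and its successor satisfy (18) with $\xi/2$ in place of $\xi$.

Consider a regular state satisfying (14). The two-step increments of $\log V$ and $y$ are $O(\mu)$, because $h(1+V)\le2\mu$. They have the following properties.

- **(P1)** If $|V-1|\ge\xi_1/2$, then $\log V$ moves toward zero by at least $c\xi_1h(1+V)$.
- **(P2)** If $|V-1|\le\xi_1$ and $|y-y_*|\ge\xi_2/2$, then $y$ moves toward $y_*$ by at least $c\xi_2h^2$.

Property (P1) follows from (15). For (P2), substitute $h=\varepsilon\cosh^2y/(2V)$ into (16) to obtain

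$$y_{k+2}-y=\frac{h^2}{\cosh^3y}\Big[G(y_*)-G(y)+O(\xi_1)(\cosh^3y+\cosh^3y_*)\Big].$$

We have $G'\ge\cosh^3$. Integrate over a subinterval of length $\xi_2/2$ between $y$ and $y_*$, adjacent to the endpoint with the larger $\cosh$. This gives

$$|G(y)-G(y_*)|\ge c\xi_2(\cosh^3y+\cosh^3y_*),$$

which dominates the error term and proves (P2). In particular, under A2 a locked state is locked again two steps later.

For the global argument we use the following side condition.

*Condition S:* Either $\omega\le\delta\varepsilon$, or $|\Delta_k|\le\Delta_*$ at all times under consideration.

Under S, any state with $V\le2K$ and $\varepsilon\cosh^2y\le1$ satisfies

$$|\Delta|\cosh y\le\max(4K\delta,\delta^{1/3})\le\mu.\tag{A.3}$$

Indeed, in the first case $|\Delta|\cosh y\le2\omega V/\varepsilon$, and in the second case (A.2) applies.

*Lemma 4:* Let A1, A2, and S hold. An orbit that reaches a state with $s<2$, $\Delta\ge M\omega/2$, and $V\le K$ becomes locked.

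*Proof:* By (12) and (A.3), this state is regular. After at most one step, $t<0$, $V\le2K$, and both $h$ and $\varepsilon\cosh^2y$ are $O(K/M)$. Consider every second state from then on.

As long as these states are regular, (P1) moves $V$ monotonically into the band $|V-1|\le\xi_1$ and keeps it there. Then (P2) brings $y$ within $\xi_2$ of $y_*$. Both stages end in finite time, since $h\ge\omega$. Regularity persists by induction, as follows.

1. While $V\le1/2$, (15) shows that $h$ decreases, and $\varepsilon\cosh^2y\le h$.
2. From the first time that $V\ge1/2$ until the band is reached, (P1) gives $\sum h(1+V)=O(\log(4K)/\xi_1)$. By Lemma 3, the total variation of $y$ during this period is at most one.
3. Inside the band, $y$ moves toward $y_*$ or stays within $\xi_2$ of it.

In stages 2 and 3, $h\le\varepsilon\cosh^2y$. Thus $h$ and $\varepsilon\cosh^2y$ never exceed $C\max(K/M,h_*)\le\mu$. The third regularity condition is (A.3). ∎

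### D. Reduction to Locked or Bounded Orbits

*Lemma 5:* There are absolute constants $K,M_0\ge4$ and $\mu_0>0$ with the following property. Let A1 and A2 hold, with $\varepsilon,\ \omega/\sqrt\varepsilon,\ E\le\mu_0$. If $E\ge M_0\omega$ and $V\ge K$, then $E^+\le E-2\omega$.

*Proof:* The case $\Delta=0$ is immediate, and by reflection we may take $\Delta>0$. By (6),

$$R=(1+O(\mu_0))\,\varepsilon\Delta^2t^2/4.\tag{A.4}$$

It suffices to prove $E^2-(E^+)^2\ge4\omega E$.

First let $|t|\ge1$. Lemma 1 gives $E^+\le\sin\Delta$, which settles the case $\sin\Delta\le E/2$. Otherwise, since $\cosh y\le|t|$,

$$E^2-(E^+)^2\ge R\ge\varepsilon\Delta^2\cosh^2y/5\ge\omega EV/5.$$

Thus $K\ge20$ suffices.

Now let $|t|<1$. Then $\Delta=(1+O(\mu_0))E$ and $|s-1|\le\varepsilon\Delta$. Compare $w^+$ with the trial point $\ell=4\omega$, for which $2.8\omega\le\theta\le4.1\omega$. The term $\sin^2\Delta$ decreases by $\sin\theta\sin(2\Delta-\theta)\ge5\omega E$, if $M_0$ is large and $\mu_0$ is small.

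The quantity $\rho$ changes by $O(\varepsilon\omega)$, and $(s-1)\sin\psi\le0$. Hence, by (7), $R$ increases by at most

$$C\big(|s-1|\omega^2+\omega^2t^2+\omega^4\big)/\varepsilon+C\omega(s-1)^2\le C\omega E(\mu_0+1/V).$$

Here we used $t^2\le1/\cosh^2y$. For large $K$ and small $\mu_0$, the last expression is at most $\omega E$. ∎

*Lemma 6:* Let A1, A2, and S hold, and let $E_k\le\mu_0$ for all large $k$. Then the orbit becomes locked, or $E_k\le(M+1)\omega$ for all large $k$.

*Proof:* Suppose the orbit never locks. We always have $E_{k+1}\le E_k+\omega$. It is therefore enough to show that $E_k\ge M\omega$ implies $E_{k+1}\le E_k-\omega/2$.

If $V\ge K$, this follows from Lemma 5. If $V<K$, then (A.4) gives $R\le3K\omega|\Delta|$. Hence $|\Delta|\ge E-2K\omega\ge M\omega/2$, and Lemma 4 forces $\Delta<0$.

The reflected state is regular, so (13) gives $\theta\le3K\omega$ and $|e|\ge E-5K\omega$. The source now moves toward the iterate. By the second form of (4),

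$$E_{k+1}^2\le E^2-(1+O(\mu))\,\omega(2|e|-\omega)\le E^2-\omega E.$$

This gives the required decrease. ∎

### E. Bounded Orbits Are Exceptional

In this subsection $B=M+1$ is fixed, and $o(1)$ denotes a quantity that tends uniformly to zero with $\delta$. Let $Q$ be the set of states with

$$0.9\omega\le\Delta\le1.1\omega,\qquad|t|\le2\omega.$$

*Lemma 7:* Let A1 and A2 hold. If $E_k\le B\omega$ for all large $k$, then the orbit eventually remains in $Q$.

*Proof:* We have $|\Delta|\le2B\omega=o(\sqrt\varepsilon)$ and $\zeta=o(1)$. Thus Lemma 2 applies with errors $o(1)$. By (8), $\Delta_{k+1}\ge\min(\Delta_k,0)+0.9\omega$. Hence $\Delta_k\ge0.9\omega$ for all large $k$, and we consider only such times.

Call a step *flat* if $|t|<\sqrt\varepsilon/10$, *steep* if $|t|>B\sqrt\varepsilon$, and *intermediate* otherwise. By (8):

- a flat step has $|e|\le0.05\Delta$;
- a steep step has $\theta\le\omega/2$;
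- a nonflat step has $e\ge0.03\omega$ and $\theta(|t|+1/|t|)=o(1)$.

For a nonflat step, (11) therefore gives

$$|t_kt_{k+1}|=(1+o(1))\frac{e_k}{e_k+\omega}.\tag{A.5}$$

In particular, an intermediate step is followed by a steep one. If step $k$ is nonflat and step $k+1$ is steep, then $e_{k+1}\ge e_k+\omega/2$, and

$$\left|\frac{t_{k+2}}{t_k}\right|=(1+o(1))\left[1+\frac{\omega(e_{k+1}-e_k)}{e_k(e_{k+1}+\omega)}\right]\ge1+\frac1{20B^2}.\tag{A.6}$$

By (A.6), two consecutive steep steps make all later steps steep. The lag would then grow by at least $\omega/2$ per step, which is impossible. By repeated use of (A.6), an intermediate step would lead to two consecutive steep steps. Hence there are no intermediate steps, and every steep step is followed by a flat one.

At least one of any two consecutive steps is thus flat. It follows that $\Delta_{k+2}\le0.05(\Delta_k+\omega)+2\omega$, so eventually $\Delta_k\le3\omega$. For a flat step $k$, (8) and (9) now give

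$$|\zeta^+|\le1.3\,\omega/\sqrt\varepsilon,\qquad|t_{k+1}|\le1.5/\sqrt\varepsilon.$$

If step $k+1$ were steep, then $e_{k+1}\ge0.4\omega$, and (A.5) would give $|t_{k+2}|\ge0.18\sqrt\varepsilon$. Step $k+2$ would not be flat, a contradiction.

All later steps are therefore flat, and eventually $\Delta_k\le1.1\omega$. Then $0.85\omega\le\ell\le1.11\omega$. If $|t_k|\ge2\omega$, (9) gives $|\zeta^+|\ge\kappa\omega|t_k|/2$, so $|t_{k+1}|\ge2|t_k|$. This growth would continue indefinitely, contradicting flatness. ∎

*Lemma 8:* Let A1 and A2 hold. The starts whose orbits eventually remain in $Q$ form a null set.

*Proof:* On $Q$, use the coordinates $D=\Delta/\omega$ and $T=t/\omega$, and put $L=\ell/\omega$. Divide (A.1) by $\omega$. The resulting equation is analytic in $(D,T,L)$ and in the parameters $(\varepsilon,\omega,\omega^2/\varepsilon)$. When these parameters vanish, it reduces to $L=D$.

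By (8), the line search selects the solution near $L=D$. The implicit function theorem and (9) show that the next state $(D',T')$ satisfies

$$(D',\,T'/\kappa)\longrightarrow\big(1,\,-D(T+D/2)\big)\quad\text{in }C^1(Q)\text{ as }\delta\to0.\tag{A.7}$$

Take two points of $Q$ with $|D_1-D_2|\le|T_1-T_2|/10$. By (A.7),

$$|T_1'-T_2'|\ge\tfrac\kappa2|T_1-T_2|,\qquad|D_1'-D_2'|=o(1)|T_1-T_2|.$$

Their images satisfy the same inequality, and their separation grows. Hence each segment $D=\text{const}$ contains at most one point whose orbit stays in $Q$. The set of these points is closed, so it is null by Fubini's theorem.

It remains to show that preimages of null sets under one step of (3) are null. Apart from the five critical points of $J$, every step belongs to the semialgebraic relation

$$w^+\in w+\mathbb R\,g(w),\qquad g(w)^Tg(w^+)=0.$$

Each noncritical $w$ has at most three partners $w^+$.

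Discard those $w$ whose search line contains a critical point $z$. They form a null set, because $\det(w-z,g(w))$ has the nonzero leading part $\|w\|^2\det(w,Aw)$. For a remaining pair, $w$ lies on the line through $w^+$ orthogonal to $g(w^+)$, and is a zero of $g(w^+)^Tg(\cdot)$. On that line this function is a polynomial of degree at most three, and it is nonzero at $w^+$. So each $w^+$ also has at most three partners.

By semialgebraic cell decomposition [12], outside a null set of $w$, a semialgebraic relation with finite fibers is a finite union of graphs of $C^1$ semialgebraic maps on open sets. Here these maps are finite-to-one. By the constant rank theorem, their Jacobians are nonsingular on dense open semialgebraic sets, hence almost everywhere. They therefore pull null sets back to null sets. A countable union over the time of entry completes the proof. ∎

By (A.7) and the implicit function theorem, the map has a fixed point near $(D,T)=(1,-1/2)$. This is the unstable orbit mentioned after Theorem 1.

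### F. Proofs of Theorems 1 and 2

For Theorem 1, suppose that $|\Delta_k|\le(1-\xi)\Delta_*$ for all large $k$. We first bound $E_k$.

If $s>1.1$, (5) shows that the search ray points inward and passes within $3\varepsilon\sqrt s$ of the origin. It thus contains a point of squared norm $\sigma=\max(1,9\varepsilon^2s)$. Comparison with this point in (4) gives

$$s^+\le1+\sqrt\varepsilon+2(\sigma-1)\le\max(1.1,\,s/2).$$

So $s\le1.1$ at some large time. At such a time $E^+\le2|\Delta|$, by Lemma 1 if $|t|\ge1$, and by (4) and (6) if $|t|<1$. Hence $E_{k+1}\le2\Delta_*+\omega\le3\Delta_*\le\mu_0$, which also keeps $s\le1.1$.

Condition S holds, so Lemma 6 applies. A locked orbit would have $\Delta_k\ge(1-\xi/2)\Delta_*$, contrary to our supposition. By Lemmas 7 and 8, the start belongs to a null set. ∎

For Theorem 2, Lemma 1 gives $E_1\le\cos\xi+\omega\le\cos(\xi/2)$. On the set $E\le\cos(\xi/2)$, we have $|s-1|\le\sqrt\varepsilon$ and $\cos\Delta\ge\sin(\xi/2)$. By (4) and (5),

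$$\|g\|^2\ge c\,\xi^2\varepsilon^2E^2.$$

The Hessian of $J$ is bounded by an absolute constant on the ball $\|w\|\le3$. Comparison with a small constant gain therefore gives $J^+\le J-c\|g\|^2$. Consequently,

$$E_{k+1}\le(1-c\xi^2\varepsilon)E_k+\omega.$$

Since $\omega\le\delta\varepsilon$, the set is invariant and $\limsup E_k\le C\delta/\xi^2<\mu_0$. Condition S holds. By Lemmas 6–8, almost every start under consideration becomes locked. Appendix C then gives (18). ∎

### G. Proofs of Theorem 3 and Corollary 1

Let $\chi_j$ be the angle at $v_j$ between two directions: the continuation of the arc from $\hat w_j$ to $v_j$, and the arc from $v_j$ to $v_{j+1}$. We show that the following property passes from time $k$ to time $k+2$:

> The state is locked for the reference speed $\omega_k$, and $\chi_k\le\mu$.

Put $\omega=\omega_k$ and $h=\omega/\Delta_k$, which is within a factor $5/4$ of $h_*(\omega)$. By A3, $\omega_{k+1}$ and $\omega_{k+2}$ equal $\omega(1+O(\delta h^2))$.

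Take $j=k$ and then $j=k+1$. The triangle inequality gives $|\nu_j|\le\omega_j$. By the first part of Lemma 3, $\hat w_{j+1}$ lies on the arc from $\hat w_j$ to $v_j$, and $e_j=(1+O(\mu))\Delta_k$. The spherical triangle $\hat w_{j+1},v_j,v_{j+1}$ has sides $e_j,\omega_j,\Delta_{j+1}$ and exterior angle $\chi_j$ at $v_j$. The cosine law gives

$$\cos\Delta_{j+1}-\cos(e_j+\omega_j)=\sin e_j\sin\omega_j\,(1-\cos\chi_j).$$

By the mean value theorem,

$$\nu_j=\omega_j\big[1-(1+O(h))(1-\cos\chi_j)\big].\tag{A.8}$$

The interior angle $\chi'$ at $v_{j+1}$ is acute, because $e_j<\Delta_{j+1}$. The sine law gives

$$\sin\chi'=\frac{\sin e_j}{\sin\Delta_{j+1}}\sin\chi_j=\big[1-(1+O(\mu))h\big]\sin\chi_j.$$

Hence $(1-2h)\chi_j\le\chi'\le(1-h/2)\chi_j$. Also $|\chi_{j+1}-\chi'|\le\gamma_{j+1}\le2\delta h$. It follows that

$$\chi_{j+1}\le\mu,\qquad|\chi_{j+1}-\chi_j|\le3\mu h.$$

Substitution into (A.8) gives $\nu_k-\omega=O(\mu^2\omega)$ and $\nu_{k+1}-\nu_k=O((\mu^2+\delta)h\omega)$. Thus (14) holds, and (P1) and (P2) apply.

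Changing the reference speed to $\omega_{k+2}$ shifts $\log V$ by $O(\delta h^2)$. It shifts $y_*$ by $O(\delta h^2)$ as well, since

$$|dy_*/d\log\omega|=|G(y_*)|/G'(y_*)\le1.$$

These shifts are smaller than the restoring increments in (P1) and (P2). State $k+2$ is therefore locked, and (18) holds at all times.

To obtain an open set of starts, place $\hat w_0$ at angle $\Delta_*(\omega_0)$ behind $v_0$, on the great circle through $v_0$ and $v_1$. Choose its norm so that $t_0=-e^{y_*}$. Then $V=1$, $y=y_*$, and $\chi_0=0$, so the property holds throughout a neighborhood of this start. This proves Theorem 3.

In Theorem 2, the orbit is eventually locked at every second step, with $\chi_k=0$. The same induction proves Corollary 1. ∎
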